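# On the Convergence of Matrix Splitting Algorithms for Polynomial Programs: Degree Three Is the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Tseng showed that the iterates of a regular matrix splitting algorithm for a convex quadratic program over a box converge whenever the cost is bounded below, even if its level sets are unbounded. We determine how far the degree of the cost can be raised. For a possibly nonconvex polynomial of degree at most three that is bounded below on a polyhedron, the iterates have finite length and converge to a stationary point. The splittings must be uniformly regular and grow at most linearly with the iterate, the order must be almost cyclic, and the relaxation parameters must stay bounded and away from zero. In degree four the result is false. We construct a quartic on the nonnegative orthant that attains its minimum and is strongly convex in each variable. From an open set of starting points, cyclic coordinate descent approaches its solution set and its optimal value, and yet tends to infinity.

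KEY WORDS: Matrix splitting, SOR, coordinate descent, cubic programming, Frank–Wolfe theorem, Łojasiewicz inequality, unbounded level sets.

## 1. Introduction

Let $f$ be a polynomial on $\Re^n$ and let $X=X_1\times\cdots\times X_m$, where each $X_j$ is a nonempty polyhedron. We study the problem

$$\text{Minimize } f(x)\quad\text{subject to } x\in X. \tag{P}$$

The case $m=1$ gives an arbitrary polyhedron, and the case where the $X_j$ are intervals gives a box. We do not assume that $f$ is convex or has bounded level sets. Our basic hypothesis is the following.

**Assumption A.** $\inf_{x\in X}f(x)>-\infty$.

For $x\in X$, let $N(x)$ be the normal cone of $X$ at $x$, and put

$$s(x)=\min\{\|\nabla f(x)+\nu\| : \nu\in N(x)\}.$$

The point $x$ is *stationary* if $s(x)=0$. If $f$ is convex on $X$, the stationary points are the optimal solutions. If $X$ is the nonnegative orthant, they are the solutions of the complementarity problem for $\nabla f$.

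The following is the SOR matrix splitting algorithm of Luo and Tseng [LuT89, §4], written for a general cost.

**Splitting Algorithm.** Start from $x^0\in X$. At iteration $r$, select a nonempty set $I=I_r\subseteq\{1,\dots,m\}$, a square matrix $B^r$ (not necessarily symmetric) and a scalar $\omega^r$. Find $y^r\in X$ with $y^r_j=x^r_j$ for $j\notin I$ and

$$y^r_I=\big[\,y^r_I-B^r(y^r_I-x^r_I)-\nabla_If(x^r)\,\big]_I^+ , \tag{1.1}$$

where $[\cdot]_I^+$ is the projection onto $\prod_{j\in I}X_j$. The next iterate, which must lie in $X$, is

$$x^{r+1}=x^r+h^r,\qquad h^r=\omega^r(y^r-x^r). \tag{1.2}$$

The matrix being split is the mean Hessian $M^r=2\int_0^1(1-t)\nabla^2_{II}f(x^r+th^r)\,dt$. We require that, for some integer $T$ and some positive $\underline\omega,\bar\omega,\gamma,\beta$, the following hold for all $r$:

**(C1)** $\underline\omega\le\omega^r\le\bar\omega$ and $I_r\cup\dots\cup I_{r+T-1}=\{1,\dots,m\}$.

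**(C2)** $\langle h^r_I,(2B^r-\omega^rM^r)h^r_I\rangle\ge\gamma\|h^r\|^2$.

**(C3)** $\|B^r\|\le\beta(1+\|x^r\|+\|x^{r+1}\|)$.

[If $M=B+C$, then $2B-\omega M=B-C+(1-\omega)M$, so (C2) is the regularity condition of [LuT89], imposed only along the step. Condition (C3) lets $B^r$ grow as fast as the Hessian of a cubic.]

For such methods it is routine to show that every limit point is stationary. The hard question is whether a limit point exists. Luo and Tseng [LuT89] answered it for convex quadratic costs on a box, using only Assumption A. This settled the convergence of the methods of Hildreth [Hil57] and Cryer [Cry71]. Their later error bound theory covers nonconvex quadratics on polyhedra [LuT92] and several structured convex costs [LuT93]. Convex polynomials have global error bounds [Li13], which also yield convergence [BNPS17].

For general nonconvex polynomials, the Łojasiewicz inequality gives convergence of descent methods *provided a limit point exists* [AMA05], [ABS13], [XuY13]. Josz [Jos23] reduces boundedness of the gradient method with small steps to boundedness of the continuous gradient trajectories, which must then be verified separately. Finally, the Frank–Wolfe theorem [FrW56], that Assumption A implies solvability of a quadratic program, extends to cubics [ABS82], [Kla19]. This is an existence theorem, and solvability alone does not keep iterates bounded (see Theorem 3). We know of no earlier result that guarantees a limit point for general nonconvex cubic programs under Assumption A.

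We show that the property found by Luo and Tseng extends exactly to degree three. If $\deg f\le3$, then Assumption A and (C1)–(C3) imply that $\{x^r\}$ has finite length and converges to a stationary point. If $\deg f=4$, they do not, even when (P) has optimal solutions. Remark 3 of [LuT89] raises the possibility of iterates that take square summable steps and still escape to infinity. Our quartic realizes it for cyclic coordinate descent, with the distance to the solution set tending to zero.

The error bound approach is unavailable for cubics, because the residual can tend to zero at points that recede from the stationary set (Remark 1). We show instead that this defect is one-sided. A Łojasiewicz inequality holds uniformly on all of $X$ just *above* each level of $f$, and a descent method approaches its limiting level from above. A second difficulty is that $\nabla f$ need not be Lipschitz continuous on $X$. Its local Lipschitz constant grows linearly, and this is just slow enough to be absorbed.

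Section 2 proves the uniform inequality, and Section 3 proves convergence. Section 4 verifies (C1)–(C3) for some standard methods. Section 5 gives the quartic counterexample and three further examples that limit the hypotheses and the rate.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $x_I$ consists of the blocks $x_j$, $j\in I$. The set of optimal solutions is $X^*$. We write $\operatorname{rec}P$ for the recession cone of a polyhedron $P$, and $g_3$ for the homogeneous part of degree three of a polynomial $g$.

## 2. Monotone Cells and a Uniform Gradient Inequality

We first cut $X$ into pieces on which $f$ is nondecreasing in every unbounded direction. The two lemmas that do this are tools. They follow the classical route to Frank–Wolfe theorems, which is to study one recession direction and induct on the dimension (cf. [FrW56], [ABS82], [Kla19]).

**Lemma 1.** Let $g$ be a polynomial of degree at most three that is nonnegative on a nonempty polyhedron $P$. Let $d\in\operatorname{rec}P$ satisfy $g_3(d)=0$, and write

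$$g(x+td)=g(x)+tQ(x)+t^2a(x), \tag{2.1}$$

where $\deg Q\le2$ and $\deg a\le1$. Then there is a $K>0$ such that

$$a(x)\ge0,\qquad Q(x)\ge-K(1+\|x\|)\,a(x),\qquad\forall\,x\in P.$$

**Proof.** Let $\tilde P$ be the closure of the cone generated by $P\times\{1\}$. It is a polyhedral cone containing $(d,0)$. Consider the homogeneous polynomials

$$\tilde g(x,\tau)=\tau^3g(x/\tau),\qquad \tilde Q(x,\tau)=\tau^2Q(x/\tau),\qquad \tilde a(x,\tau)=\tau a(x/\tau).$$

By continuity $\tilde g\ge0$ on $\tilde P$. Hence (2.1) gives

$$\tilde g(z)+t\tilde Q(z)+t^2\tilde a(z)=\tilde g(z+t(d,0))\ge0,\qquad\forall\,z\in\tilde P,\ t\ge0.$$

Letting $t\to\infty$, we see that $\tilde a\ge0$ on $\tilde P$, and that $\tilde Q\ge0$ at the points of $\tilde P$ where $\tilde a=0$.

Fix finitely many generators of $\tilde P$. Write $z\in\tilde P$ as $z'+z''$, where $z'$ is a nonnegative combination of the generators with $\tilde a=0$, and $z''$ of those with $\tilde a>0$. With constants independent of $z$, we have $\|z''\|\le K_1\tilde a(z)\le K_2\|z\|$. Therefore

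$$\tilde Q(z)\ge\tilde Q(z')-K_3\|z''\|(\|z\|+\|z'\|)\ge-K\tilde a(z)\|z\|.$$

Now take $z=(x,1)$. **Q.E.D.**

A *cell* is a nonempty polyhedron that contains no line. We say that $g$ is *monotone* on a cell $S$ if

$$g(x+e)\ge g(x),\qquad\forall\,x\in S,\ e\in\operatorname{rec}S.$$

This holds trivially if $S$ is bounded, and it passes to any cell contained in $S$.

**Lemma 2.** If a polynomial $g$ of degree at most three is bounded below on a polyhedron $P$, then $P$ is a finite union of cells on each of which $g$ is monotone.

**Proof.** We use induction on $\dim P$, the bounded case being trivial. By intersecting covers, the induction hypothesis can be applied to several polynomials at once. After cutting $P$ into pieces and adding a constant to $g$, we may assume that $P=\{x: Ax\ge c\}$ lies in one closed orthant and that $g\ge0$ on $P$.

It suffices to prove the following claim.

*For each unit vector $d\in\operatorname{rec}P$ there is an $\varepsilon>0$ such that the set*

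$$\{x\in P:\ \|x\|>1/\varepsilon,\ \ \|x/\|x\|-d\|<\varepsilon\} \tag{2.2}$$

*is covered by finitely many cells in $P$ on which $g$ is monotone.*

Indeed, by compactness, finitely many sets (2.2) cover all of $P$ outside a bounded set. The rest lies in the intersection of $P$ with a large cube. To prove the claim, note that $g_3(d)\ge0$, and consider two cases.

(i) $g_3(d)>0$. Since $\langle\nabla g_3(d),d\rangle=3g_3(d)$, there is a polyhedral cone $D$, with $d$ in its interior, such that

$$\langle\nabla g_3(x),e\rangle\ge g_3(d)\|x\|^2\|e\|,\qquad\forall\,x,e\in D.$$

Also $\nabla g(x)-\nabla g_3(x)=O(1+\|x\|)$. So, for large $K$, $g$ is monotone on the cell $\{x\in P\cap D:\langle d,x\rangle\ge K\}$. This cell contains (2.2) when $\varepsilon$ is small.

(ii) $g_3(d)=0$. Take $Q,a,K$ from Lemma 1. Let $\ell(x)=K(1+\|x\|_1)$, which is affine on the orthant. Since $P$ contains no line, the set $J=\{i:A_id>0\}$ is nonempty. For $i\in J$ put

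$$F_i=\{p\in P:A_ip=c_i\},\qquad F_i'=\{p+\ell(p)d:\ p\in F_i\}.$$

Each $F_i'$ is a polyhedron in $P$, possibly empty, of dimension less than $\dim P$. By (2.1), $Q(p+td)=Q(p)+2ta(p)$. So Lemma 1 shows that $g$, $Q$ and $a$ are all nonnegative on $F_i'$.

By induction, $F_i'$ is a finite union of cells $S$ on which all three are monotone. The cell $S+\Re_+d\subseteq P$ has recession cone $\operatorname{rec}S+\Re_+d$. For $x\in S$ and $t\ge0$, the right side of (2.1) does not decrease when $t$ increases or when an element of $\operatorname{rec}S$ is added to $x$. Thus $g$ is monotone on $S+\Re_+d$.

It remains to check that the sets $F_i'+\Re_+d$ cover (2.2). For $x\in P$, let

$$t=\min_{i\in J}\frac{A_ix-c_i}{A_id},\qquad p=x-td .$$

Then $p\in F_i$ for a minimizing $i$. As $\|x\|\to\infty$ and $x/\|x\|\to d$, we have $t/\|x\|\to1$ and $\|p\|/\|x\|\to0$. Hence $t\ge\ell(p)$ on (2.2) when $\varepsilon$ is small, so $x\in F_i'+\Re_+d$. **Q.E.D.**

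We need some standard properties of semialgebraic sets [BCR98], [vdD98].

**Fact 1.**

(a) Sets and functions defined from semialgebraic ones by first order formulas are semialgebraic. A semialgebraic subset of $\Re$ is a finite union of points and intervals.

(b) A semialgebraic family of nonempty sets has a semialgebraic selection.

(c) For all small $\tau>0$, a real semialgebraic function of $\tau$ is either zero or the sum of a convergent Puiseux series $c\tau^q+\cdots$, with $c\ne0$ and $q$ rational. The series may be differentiated term by term.

The next proof follows a curve of almost minimal slope across the level sets, as Kurdyka [Kur98] does on bounded domains. Here the curve may have infinite length. Lemma 2 shows that its unbounded part contributes with a favorable sign.

**Theorem 1.** Let $\deg f\le3$ and let Assumption A hold. For every $v\in\Re$ there exist $\varepsilon\in(0,1]$, $\kappa>0$ and $\theta\in[1/2,1)$ such that

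$$s(x)\ge\kappa\,(f(x)-v)^\theta\qquad\text{for all }x\in X\text{ with }v<f(x)\le v+\varepsilon. \tag{2.3}$$

**Proof.** By Lemma 2 it suffices to prove (2.3) for $x$ in one cell $S\subseteq X$ on which $f$ is monotone. [The function $s$ is still defined through the normal cones of $X$.] The points of $S$ are those of the form

$$x=\sum_i\lambda_iu_i+\sum_l\mu_le_l,\qquad\lambda\ge0,\quad\sum_i\lambda_i=1,\quad\mu\ge0, \tag{2.4}$$

for finitely many fixed vectors $u_i$ and $e_l$. Monotonicity gives

$$\langle\nabla f(x),e_l\rangle\ge0,\qquad\forall\,x\in S,\ \forall\,l. \tag{2.5}$$

Let $S_\tau=\{x\in S:f(x)=v+\tau\}$. By Fact 1 (a), either $S_\tau$ is empty for all small $\tau>0$, and there is nothing to prove, or it is nonempty for all small $\tau>0$. In the latter case $\varphi(\tau)=\inf\{s(x):x\in S_\tau\}$ is semialgebraic. If $\varphi(\tau)\sim c\tau^q$ with $c>0$ and $q<1$, then (2.3) holds on $S$ with $\theta=\max\{q,1/2\}$.

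Otherwise, Fact 1 (c) gives a $K$ such that $\varphi(\tau)<K\tau$ for all small $\tau>0$. We show that this is impossible. By Fact 1 (b), there are semialgebraic $\lambda(\tau),\mu(\tau)$ for which the point $x(\tau)$ given by (2.4) satisfies

$$f(x(\tau))=v+\tau,\qquad s(x(\tau))<K\tau. \tag{2.6}$$

For small $\tau$, each coordinate of $(\lambda,\mu)$ is differentiable, and is either identically zero or positive. Let $U$ be the set of $l$ for which $\mu_l(\tau)$ is unbounded as $\tau\downarrow0$. Write

$$x'(\tau)=w(\tau)+\sum_{l\in U}\mu_l'(\tau)e_l,\qquad w(\tau)=\sum_i\lambda_i'(\tau)u_i+\sum_{l\notin U}\mu_l'(\tau)e_l .$$

For $l\in U$, the series of $\mu_l$ has a positive leading coefficient and a negative leading exponent. Hence $\mu_l'(\tau)<0$ for small $\tau$. The series of the remaining coordinates have no negative exponents, so $\tau w(\tau)\to0$.

Only positive coordinates have nonzero derivatives, and $\sum_i\lambda_i'=0$. Hence $x(\tau)\pm t\,w(\tau)\in S$ for all small $t>0$. Thus $w(\tau)$ is orthogonal to $N(x(\tau))$, and

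$$|\langle\nabla f(x(\tau)),w(\tau)\rangle|\le s(x(\tau))\,\|w(\tau)\|\le K\tau\|w(\tau)\|.$$

Differentiating the equality in (2.6) and using (2.5), we obtain

$$1=\langle\nabla f(x(\tau)),x'(\tau)\rangle\le K\tau\|w(\tau)\|\to0,$$

a contradiction. **Q.E.D.**

**Remark 1.** The restriction to $f(x)>v$ is essential. Let $f(u,w)=u^2w-u$ on $[0,1]\times[0,\infty)$. Assumption A holds, and $(1,0)$ is the only stationary point. At $(1/(2w),w)$, with $w>1/2$, we have $f=-1/(4w)$ and $s=4f^2$. So the analogue of (2.3) below the level $v=0$ fails for every $\theta<2$. Moreover, $s$ tends to zero along this curve while the distance to the stationary set tends to infinity. Thus no error bound of the kind used in [LuT92], [LuT93] holds.

## 3. A Convergence Theorem for Cubic Costs

Let $\{x^r\}$ be generated by (1.1)–(1.2) under (C1)–(C3). With $I=I_r$, put

$$p^r=B^r(y^r_I-x^r_I)+\nabla_If(x^r),\qquad\pi_j^r=\langle p_j^r,\,x_j^r-y_j^r\rangle\quad(j\in I).$$

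By (1.1), $-p_j^r$ is normal to $X_j$ at $y_j^r$. In particular $\pi_j^r\ge0$. The first lemma is the usual descent property of regular splittings (cf. [LuT89, Lemma 2]). It needs neither Assumption A nor a bound on the degree.

**Lemma 3.** For all $r$,

$$\begin{aligned}
f(x^r)-f(x^{r+1})&=\omega^r\sum_{j\in I}\pi_j^r+\frac1{2\omega^r}\langle h^r_I,(2B^r-\omega^rM^r)h^r_I\rangle\\
&\ge\underline\omega\sum_{j\in I}\pi_j^r+\frac{\gamma}{2\bar\omega}\|h^r\|^2 .
\end{aligned}$$

**Proof.** Taylor's formula gives $f(x^{r+1})-f(x^r)=\langle\nabla_If(x^r),h^r_I\rangle+\frac12\langle h^r_I,M^rh^r_I\rangle$. Substituting $\nabla_If(x^r)=p^r-B^rh^r_I/\omega^r$ gives the equality. The inequality follows from (C1) and (C2). **Q.E.D.**

For the rest of this section, let $\deg f\le3$ and let Assumption A hold. Then $f(x^r)$ decreases to a finite limit $v$. We group the iterations into rounds of length $T$ and define

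$$\tau_k=f(x^{kT})-v,\qquad\delta_k=(\tau_k-\tau_{k+1})^{1/2},\qquad R_k=1+\|x^{kT}\|.$$

Both $\tau_k$ and $\delta_k$ tend to zero. Because of relaxation, $s$ need not be small at the iterates themselves. We therefore apply Theorem 1 at nearby points.

**Lemma 4.** There exist a constant $C\ge1$ and points $z^k\in X$ such that, for all $k$:

(a) $\sum_{r=kT}^{(k+1)T-1}\|h^r\|\le C\delta_k$ and $\|z^k-x^{(k+1)T}\|\le C\delta_k$.

(b) $s(z^k)\le CR_k\delta_k$.

(c) $|f(z^k)-f(x^{(k+1)T})|\le CR_k\delta_k^2$.

**Proof.** The constants implied by $O(\cdot)$ below do not depend on $k$. By Lemma 3, every $r$ with $kT\le r<(k+1)T$ satisfies

$$\|h^r\|=O(\delta_k),\qquad\|y^r-x^r\|=O(\delta_k),\qquad\pi_j^r=O(\delta_k^2).$$

For each $j$, let $r(j)$ be the last such $r$ with $j\in I_r$. It exists by (C1). Define $z^k$ and $p$ by $z_j^k=y_j^{r(j)}$ and $p_j=p_j^{r(j)}$. Then $z^k\in X$ and $-p\in N(z^k)$. Writing $\bar x=x^{(k+1)T}$, we have

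$$\bar x_j-z_j^k=(1-\omega^{r(j)})\big(x_j^{r(j)}-y_j^{r(j)}\big). \tag{3.1}$$

Part (a) follows.

The iterates of the round and the point $z^k$ all lie in a ball of radius $O(\delta_k)=O(1)$ about $x^{kT}$. Since $\deg f\le3$, we have $\|\nabla^2f\|=O(R_k)$ on this ball. By (C3), $\|B^r\|=O(R_k)$ during the round. The definition of $p^r$ now gives $\|\nabla f(z^k)-p\|=O(R_k\delta_k)$, which proves (b).

Finally, by Taylor's formula and (3.1),

$$f(\bar x)-f(z^k)=\langle p,\bar x-z^k\rangle+O(R_k\delta_k^2)=\sum_j(1-\omega^{r(j)})\pi_j^{r(j)}+O(R_k\delta_k^2).$$

This proves (c). **Q.E.D.**

Let $\varepsilon,\kappa,\theta$ be given by Theorem 1 for the level $v$.

**Lemma 5.** There is a constant $C'$ such that $\tau_{k+1}^\theta\le C'R_k\delta_k$ for all large $k$.

**Proof.** Put $C'=C+C/\kappa$. Take $k$ so large that $\tau_{k+1}\le\varepsilon/2$ and $C\delta_k\le\varepsilon/2$. If $R_k\delta_k\ge1$, the claim is trivial.

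Suppose that $R_k\delta_k<1$. By Lemma 4 (c), the number $\sigma=\max\{0,f(z^k)-v\}$ satisfies $\sigma\le\varepsilon$ and $\tau_{k+1}\le\sigma+C(R_k\delta_k)^2$. Theorem 1 and Lemma 4 (b) give $\kappa\sigma^\theta\le CR_k\delta_k$. Since $1/2\le\theta<1$,

$$\tau_{k+1}^\theta\le\sigma^\theta+C(R_k\delta_k)^{2\theta}\le C'R_k\delta_k .$$

**Q.E.D.**

We now sum these estimates in the manner of [AtB09], [ABS13]. The factor $R_k$ is not yet known to be bounded. However, it is at most linear in the length that we are estimating, so it can be moved to the other side of the inequality.

**Theorem 2.** Let $\deg f\le3$ and let Assumption A hold. Every sequence generated by (1.1)–(1.2) under (C1)–(C3) satisfies

$$\sum_{r=0}^\infty\|x^{r+1}-x^r\|<\infty$$

and converges to a stationary point $x^\infty$ of (P). Moreover, $\|x^r-x^\infty\|=O(r^{-\eta})$ for some $\eta>0$.

**Proof.** Let $\psi_k=\tau_k^{1-\theta}$. Concavity of $t\mapsto t^{1-\theta}$ gives $(1-\theta)\delta_k^2\le\tau_k^\theta(\psi_k-\psi_{k+1})$, which also holds if $\tau_k=0$. Put $C''=C'/(1-\theta)$. For large $k$, Lemma 5 yields

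$$\delta_{k+1}^2\le C''R_k\delta_k(\psi_{k+1}-\psi_{k+2}).$$

By the arithmetic–geometric mean inequality,

$$2\delta_{k+1}\le\delta_k+C''R_k(\psi_{k+1}-\psi_{k+2}). \tag{3.2}$$

Take $K$ so large that (3.2) holds for all $k\ge K$ and $CC''\psi_K\le1/2$. For any $K'>K$, let $\Lambda=\sum_{k=K}^{K'}\delta_k$. By Lemma 4 (a), $R_k\le R_K+C\Lambda$ for $K\le k\le K'$. Summing (3.2) from $K$ to $K'-1$ gives

$$\Lambda\le2\delta_K+C''\psi_K(R_K+C\Lambda)\le2\delta_K+C''\psi_KR_K+\Lambda/2 .$$

Since $K'$ is arbitrary,

$$\sum_{k\ge K}\delta_k\le4\delta_K+2C''R_K\psi_K . \tag{3.3}$$

By Lemma 4 (a), the sequence has finite length. So it converges to some $x^\infty\in X$, and $\{R_k\}$ is bounded. Lemma 4 then gives $z^k\to x^\infty$ and $s(z^k)\to0$. The graph of $N$ is closed, so $x^\infty$ is stationary.

For the rate, we may assume that all $\tau_k$ are positive, since otherwise the sequence is eventually constant. For large $k$ we have $\tau_k\le1$ and, by Lemma 5, $\tau_{k+1}^2\le C_1(\tau_k-\tau_{k+1})$ for a constant $C_1$. Considering separately the cases $\tau_{k+1}\ge\tau_k/2$ and $\tau_{k+1}<\tau_k/2$, we find

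$$1/\tau_{k+1}-1/\tau_k\ge\min\{1/(2C_1),1\}.$$

Hence $\tau_k=O(1/k)$. Since (3.3) holds for all large $K$, the rate follows with $\eta=1-\theta$. **Q.E.D.**

**Remark 2.** The algorithm enters only through descent and Lemma 4. So, under the same hypotheses on $f$, the conclusion holds for any sequence in $X$ satisfying

$$f(x^r)-f(x^{r+1})\ge\gamma\|x^{r+1}-x^r\|^2,\qquad s(x^{r+1})\le\beta(1+\|x^r\|)\|x^{r+1}-x^r\|.$$

[Take $T=1$ and $z^k=x^{k+1}$.] In particular, the limit point hypothesis in the abstract convergence theorem of [ABS13] is superfluous for a cubic that is bounded below on a polyhedron.

## 4. Application to Standard Methods

In this section $\deg f\le3$. We verify (C1)–(C3) for two families of methods run in an almost cyclic order. The verification does not use Assumption A. When that assumption holds, Theorem 2 applies to both.

**Example 1 (coordinate descent and block SOR).** Suppose that there is a $\sigma>0$ such that, for each set $I$ used, the eigenvalues of $\nabla^2_{II}f$ are at least $\sigma$ on $X$. Let $y^r$ minimize $f$ exactly over the blocks in $I_r$. Let $\omega^r$ be the largest number in $(0,\bar\omega]$ that keeps $x^{r+1}$ feasible, where $0<\bar\omega\le\sqrt3$. This is the rule of Cottle, Golub and Sacher [CGS78], and it gives $\omega^r\ge\min\{1,\bar\omega\}$.

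The matrix $H(t)=\nabla_{II}^2f(x^r+t(y^r-x^r))$ is affine in $t$. Hence (1.1) holds with $B^r=H(1/2)$, and (C3) follows. With $\omega=\omega^r$, we have $M^r=H(\omega/3)$ and

$$2B^r-\omega M^r=(2-\omega)\,H\!\Big(\frac{3-\omega^2}{6-3\omega}\Big).$$

The argument of $H$ lies in $[0,1]$ when $0<\omega\le\sqrt3$. So (C2) holds with $\gamma=(2-\sqrt3)\sigma$.

An affine function that is positive on a polyhedron is bounded away from zero there. Consequently, *exact cyclic coordinate descent converges to a stationary point for every cubic that is bounded below on a box and whose Hessian has a positive diagonal on that box.*

**Example 2 (gradient projection and explicit splittings).** No convexity is needed here. Choose $L>0$ such that $\|\nabla f(x)\|\le L(1+\|x\|)^2$ and $\|\nabla^2f(x)\|\le L(1+\|x\|)$ for all $x$. Write $R=1+\|x^r\|$. Let $\omega^r\in[\underline\omega,1]$, and let $B^r$ be any matrix with

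$$\langle z,B^rz\rangle\ge LR\|z\|^2\quad\forall\,z,\qquad\|B^r\|\le\beta R .$$

Since $B^r$ is positive definite, (1.1) has a unique solution [KiS80]. The inequality $\sum_j\pi_j^r\ge0$ gives $LR\|y^r-x^r\|^2\le LR^2\|y^r-x^r\|$. Thus $\|h^r\|\le R$ and $\|M^r\|\le4LR/3$, so (C2) holds with $\gamma=2L/3$.

This covers gradient projection with stepsize $1/(L(1+\|x^r\|))$ and its block coordinate versions. It also covers triangular splittings of $\nabla^2f(x^r)$ whose diagonal is a sufficiently large fixed multiple of $R$.

## 5. Counterexamples and a Lower Bound on the Rate

We first show that the degree cannot be raised. The construction starts from the classical quartic $(uw-1)^2+u^2$, which does not attain its infimum. We place its valley on one face of the orthant and a curve of optimal solutions on an adjacent face. The two become arbitrarily close, but a barrier of fixed height separates them.

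Let $X=[0,\infty)^4$ and

$$f(x)=\big((x_1+x_2)(1+x_3)-1\big)^2+4x_1x_2(1+x_3)^2+x_1^2+(x_3-x_4)^2 . \tag{5.1}$$

On $X$ we have $f\ge0$ and $\partial^2f/\partial x_j^2\ge2$ for every $j$. The optimal value is $0$, and

$$X^*=\{x\in X:\ x_1=0,\ \ x_2(1+x_3)=1,\ \ x_3=x_4\}.$$

Let $\Omega=\{x\in X:\ x_1>x_2,\ f(x)<1/2\}$, which is open in $X$. For $t\ge2$ it contains the point $(1/t,0,t-1,t-1)$, which has cost $1/t^2$ and lies within $\sqrt2/t$ of $X^*$.

**Theorem 3.** For the quartic (5.1) the following hold.

(a) Let $\{x^r\}$ be any sequence in $X$ with $x^0\in\Omega$. Suppose that $f\le f(x^0)$ on every segment $[x^r,x^{r+1}]$ and that every limit point is stationary. Then $\|x^r\|\to\infty$.

(b) Let $x^r$ be the result of $r$ sweeps of exact coordinate descent, in the order $1,2,3,4$, from any $x^0\in\Omega$. Then

$$\sum_r\|x^{r+1}-x^r\|^2<\infty,\qquad f(x^r)\to0,\qquad\operatorname{dist}(x^r,X^*)\to0,\qquad\|x^r\|\to\infty .$$

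(c) Some sequence generated by (1.1)–(1.2) under (C1)–(C3), with bounded positive definite matrices $B^r$, tends to infinity.

**Proof.** Put $t=1+x_3$, $a=x_1t$ and $b=x_2t$. Then

$$f=G(a,b)+x_1^2+(x_3-x_4)^2,\qquad G(a,b)=(a+b-1)^2+4ab .$$

(a) Since $G(a,a)=8(a-1/4)^2+1/2$, we have $f\ge1/2$ wherever $x_1=x_2$. So the iterates and their limit points all lie in $\Omega$. At any $x\in\Omega$ the direction $d=(-x_1,-x_2,t,t)$ is feasible. The derivatives of $a$, $b$ and $x_3-x_4$ along $d$ vanish, so $\langle\nabla f(x),d\rangle=-2x_1^2<0$. Hence $\Omega$ contains no stationary point, and the sequence has no limit point.

(b) In each variable, $f$ is a strongly convex quadratic. So $f$ does not increase along a coordinate step, and a step of length $\Delta$ in $x_j$ lowers $f$ by at least $\frac12(\partial^2f/\partial x_j^2)\Delta^2\ge\Delta^2$. The steps are therefore square summable. Each coordinate satisfies its optimality condition just after its update, so every limit point is stationary.

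Part (a), applied to the sequence of single coordinate steps, shows that $x^r\in\Omega$ and $\|x^r\|\to\infty$. On $\Omega$ we have $a+b<2$ and $|x_3-x_4|<1$. Thus $t_r\to\infty$, where $t_r,a_r,b_r$ denote the values of $t,a,b$ at $x^r$.

The first two updates of a sweep are

$$x_1^{r+1}t_r=\frac{\max\{0,1-3b_r\}}{1+t_r^{-2}},\qquad x_2^{r+1}t_r=\max\{0,\,1-3x_1^{r+1}t_r\}.$$

For $j=1,2$ the update lowers $f$ by at least $t_r^2(x_j^{r+1}-x_j^r)^2$. Hence $x_1^{r+1}t_r-a_r\to0$ and $x_2^{r+1}t_r-b_r\to0$. So every limit point $(a,b)$ of the bounded sequence $(a_r,b_r)$ satisfies

$$a=\max\{0,1-3b\},\qquad b=\max\{0,1-3a\}.$$

The solutions are $(1,0)$, $(0,1)$ and $(1/4,1/4)$. Since $a\ge b$ and $G(a,b)\le f(x^0)<1/2$, we conclude that $(a_r,b_r)\to(1,0)$. Also $x_4^r=x_3^r$ for $r\ge1$. Therefore

$$f(x^r)=G(a_r,b_r)+\frac{a_r^2}{t_r^2}\to0,\qquad\operatorname{dist}(x^r,X^*)\le\frac{a_r+|b_r-1|}{t_r}\to0 .$$

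(c) Let $F(t)=1/(1+t^2)$. Put $t_0=2$, $\sigma_r=-F'(t_r)$ and $t_{r+1}=t_r+\sigma_r$. Since $-F'$ is continuous and positive on $[2,\infty)$, we have $t_r\to\infty$. Define

$$x^r=\big(t_rF(t_r),\ 0,\ t_r-1,\ t_r-1\big).$$

Direct calculation gives $f(x^r)=F(t_r)$ and $\nabla f(x^r)=(0,\ t_r(6a_r-2),\ -\sigma_r,\ 0)$, where $a_r=t_r^2F(t_r)\ge4/5$. Also $h^r=\sigma_r(\rho_r,0,1,1)$ with $|\rho_r|\le1$.

Relax all coordinates at once, with $\omega^r=1$ and

$$B^rz=(z_1-\rho_rz_3,\ z_2,\ z_3,\ z_4-z_3).$$

These matrices are bounded and positive definite. We have $B^rh^r+\nabla f(x^r)=(0,\,t_r(6a_r-2),\,0,\,0)$, whose second entry is positive. So $y^r=x^{r+1}$ solves (1.1), and all $\pi_j^r$ vanish. Since $|F''|\le1$ on $[2,\infty)$, the equality in Lemma 3 gives

$$\langle h^r,(2B^r-M^r)h^r\rangle=2\big(F(t_r)-F(t_r+\sigma_r)\big)\ge\sigma_r^2\ge\|h^r\|^2/3 .$$

Thus (C1)–(C3) hold. **Q.E.D.**

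We next show that, for cubics, Assumption A cannot be replaced by a lower bound on the values $f(x^r)$.

**Proposition 1.** Let $f(u,w)=u-u^2w$ and $X=[0,1]\times[0,\infty)$. From some starting point, the gradient projection method of Example 2 satisfies $f(x^r)\ge0$ for all $r$ and $\|x^r\|\to\infty$.

**Proof.** The iteration map is continuous, and by Lemma 3 it does not increase $f$. Let $\alpha(x)$ denote the stepsize at $x$, and consider the starting points $(u,2)$ with $u\in[0,1]$. Let $U_1$ be the set of $u$ for which some iterate $x^r=(u_r,w_r)$ satisfies

$$u_r-\alpha(x^r)\,\partial_uf(x^r)<0. \tag{5.2}$$

Let $U_2$ be the set of $u$ for which some iterate has negative cost. Both sets are open in $[0,1]$, with $0\in U_1$ and $1\in U_2$. They are disjoint, because (5.2) leads to a point $(0,w)$, which is a fixed point of cost zero. By connectedness, some $u$ lies in neither set.

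For this $u$ the costs stay nonnegative, so the steps tend to zero. A limit point would be a fixed point, hence stationary. Since $\partial_wf=-u^2$, its first coordinate would be zero. Then (5.2) would hold at all nearby iterates, a contradiction. **Q.E.D.**

The exponent one in (C3) cannot be increased, even for a convex quadratic.

**Proposition 2.** Let $f(u,w)=u^2/2$, $X=[0,\infty)^2$ and $q>1$. There is an unbounded sequence generated by (1.1)–(1.2) that satisfies (C1), (C2) and $\|B^r\|\le2(1+\|x^r\|)^q$.

**Proof.** Relax both coordinates at once, with $\omega^r=1$ and

$$B^r=\begin{bmatrix}1&-k_r\\k_r&1\end{bmatrix},\qquad k_r=(1+w_r)^q .$$

Then (C2) holds with $\gamma=1$, and

$$u_{r+1}=u_r-\frac{u_r}{1+k_r^2},\qquad w_{r+1}=w_r+\frac{k_ru_r}{1+k_r^2}.$$

Start from $u_0=1$, with $w_0$ so large that $\int_{w_0}^\infty t^{-q}dt\le1/2$. Since $w_{r+1}\le w_r+1$,

$$u_r-u_{r+1}=\frac{w_{r+1}-w_r}{(1+w_r)^q}\le\int_{w_r}^{w_{r+1}}t^{-q}\,dt .$$

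So $u_r\ge1/2$ for all $r$. If $\{w_r\}$ were bounded, its increments would be bounded away from zero. Hence $w_r\to\infty$. **Q.E.D.**

Finally, the geometric rate known for quadratics [LuT92] is lost for cubics, and the exponent $\eta$ of Theorem 2 can be exponentially small in the dimension. The construction uses the familiar device of repeated squaring (cf. [Kol99]), with multipliers to keep the degree at three. The starting point is specially chosen, and the limit is a saddle point.

**Proposition 3.** Let $k\ge2$ and $n=2k-1$. There is a cubic on $[-1,1]^n$ such that, for every sufficiently small constant stepsize, some gradient projection sequence converges with

$$\|x^r-x^\infty\|\sim c\,r^{-1/(2^k-2)},\qquad c>0 .$$

**Proof.** Let $q=2^k$ and

$$f=u_k^2+\sum_{i=1}^{k-1}\lambda_i(u_{i+1}-u_i^2).$$

Write $t=u_1$, and let $w$ collect the other variables. The equation $\nabla_wf=0$ has a unique solution $w=\xi(t)$, which is polynomial in $t$ and vanishes at $0$. Along it $f=t^q$, so $\partial_tf(t,\xi(t))=qt^{q-1}$.

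The Hessian at the origin is $\operatorname{diag}(0,H)$, where $H$ is the nonsingular Hessian of $u_k^2+\sum_i\lambda_iu_{i+1}$. Take a stepsize $\alpha<1/\|H\|$ small enough for Example 2 to apply. Near the origin the iteration is the local diffeomorphism $x\mapsto x-\alpha\nabla f(x)$. Its linearization has the simple eigenvalue $1$, in the direction of $t$, and no other eigenvalue of modulus one. By the center manifold theorem for maps [Shu87], it has a locally invariant $C^1$ curve $w=\zeta(t)$ with $\zeta(0)=0$ and $\zeta'(0)=0$.

Put $D(t)=\partial_tf(t,\zeta(t))$ and $e(t)=\zeta(t)-\xi(t)$. As $t\to0$, invariance gives

$$\zeta(t-\alpha D(t))-\zeta(t)=-\alpha\nabla_wf(t,\zeta(t))=-\alpha(H+o(1))\,e(t).$$

The left side is $o(|D(t)|)$, so $\|e(t)\|=o(|D(t)|)$. Since $D(t)=qt^{q-1}+O(\|e(t)\|)$, we get $D(t)\sim qt^{q-1}$.

Start on the curve with a small $t_0>0$. Then $t_{r+1}=t_r-\alpha D(t_r)$ decreases to zero, and $t_{r+1}^{2-q}-t_r^{2-q}\to\alpha q(q-2)$. Hence $x^\infty=0$ and

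$$\|x^r\|\sim t_r\sim\big(\alpha q(q-2)\,r\big)^{-1/(q-2)}.$$

**Q.E.D.**
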